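# When Queue Replacement Is Exact: Necessary and Sufficient Conditions for Dynamic User Equilibrium Assignment with Route and Departure Time Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study characterizes the generalized queue replacement principle (GQRP), which identifies equilibrium queueing delays in a many-to-one network with the shadow prices of a linear program (LP). We first show that finitely many cut inequalities are necessary and sufficient for given shadow prices to be equilibrium delays. For every network with generic capacities, we then construct an explicit interval around zero such that the GQRP holds for all demands and free flow travel times if and only if the slope of the schedule delay cost stays in that interval. In its interior, every equilibrium obeys the principle, so equilibrium costs and delays are unique. With non-generic capacities, the GQRP can fail for arbitrarily small slopes, but for small slopes it is restored by a small correction of the demand. Finally, deciding the GQRP in continuous time is coNP-hard.

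*Keywords:* dynamic user equilibrium, route and departure time choice, queue replacement principle, parametric network flow, uniqueness

## 1 Introduction

The dynamic user equilibrium (DUE) with route and departure time choice describes a rush hour in which nobody gains by changing route or timing. It is hard to analyze on networks because each queue changes the times at which users reach the others.

Queue replacement avoids this difficulty by reading the delays off the dual of an LP. The idea is classical for a single bottleneck (Vickrey, 1969; Iryo and Yoshii, 2007). Fu et al. (2022) established it for corridors under slope conditions. Sakai et al. (2024, 2026) gave sufficient conditions for corridors with heterogeneous commuters.

The closest work is Sakai et al. (2025), who formulated the GQRP for many-to-one networks. Their Theorem 3.1 tests it by a second LP, which is infinite-dimensional in continuous time. Their Theorem 3.2 gives a sufficient slope bound. That theorem needs their Assumption 3.1: in the LP solution, a link is priced exactly when it is used and its upstream node is generating demand. The assumption rules out every queue on a link leaving a pure junction. Neither theorem excludes further equilibria with other costs, and the authors pose a complete characterization as an open problem.

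This study strengthens these theorems in four respects, without using that assumption.

1. On every network, the second LP can be replaced by finitely many cut inequalities (Theorem 3.1).
2. For a nondegenerate LP solution, an explicit slope condition gives the equilibrium flow in closed form. The condition is also necessary when the LP flow is unique (Theorem 3.2).
3. For generic capacities, we determine exactly the schedule delay costs under which the GQRP holds for all demands and travel times. Strictly inside this range, *every* DUE has the LP costs (Theorem 3.3, the main result).
4. For arbitrary capacities and small slopes, every DUE has the LP costs of a nearby demand (Theorem 3.4). The change of demand cannot be avoided (Section 5.2).

Several tools come from the theory of flows over time. The instantaneous equilibrium conditions are a form of the thin flows of Koch and Skutella (2011) and Cominetti et al. (2015). Cominetti et al. (2022) used a static dual objective as a Lyapunov function and estimated it on level sets. Olver et al. (2021) rescaled that function by a reference thin flow to prove uniqueness under a constant exogenous inflow. We adapt both devices to several origins, endogenous departures and a varying slope. The decomposition of the LP by cost levels parallels the construction of optimal flows by Frascaria and Olver (2022).

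Section 2 states the model, and Section 3 presents the characterization. Section 4 discusses policy and computation, Section 5 gives examples, and Section 6 concludes. Longer proofs are in the appendix.

## 2 Model

### 2.1 Network and user

A *network* consists of nodes $\mathcal N\cup\{d\}$, origins $\mathcal O\subseteq\mathcal N$, and links $e=(i,j)\in\mathcal L$ with capacities $\mu_e>0$. Every node has a route to the destination $d$, and no link leaves $d$. Put $N=|\mathcal N|$ and $M=\sum_e\mu_e$. The links leaving and entering a node set $X$ are denoted by $\delta^+X$ and $\delta^-X$. A vector evaluated on a set means the sum of its entries there, and $a^\pm=\max(\pm a,0)$.

Free flow travel times satisfy $c_e\ge0$, and every directed cycle has positive length. The demand $Q\in\mathbb R_+^{\mathcal O}$ is nonzero. Origins with zero demand are deleted from $\mathcal O$.

The schedule delay cost $s:\mathbb R\to\mathbb R$ is convex, vanishes at $t^{\mathrm P}$, is positive elsewhere, and has right derivative $\dot s>-1$. Thus
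$$\lambda(t)\equiv1+\dot s(t)$$
is positive and nondecreasing.

### 2.2 Dynamic user equilibrium

We use the formulation of Sakai et al. (2025). Origin flows $q$, link flows $y$, queueing delays $w$ and travel times $\pi$ are functions of the destination arrival time $t$. The equilibrium cost at origin $i$ is $\rho_i$, and $q_i=0$ outside $\mathcal O$. Problem `[DUE-LCP]` requires, for almost every $t$,
$$\int q_i\,dt=Q_i,\qquad y(\delta^+i)-y(\delta^-i)=q_i,\tag{1}$$
$$0\le\mu_e(1+\dot w_e-\dot\pi_i)-y_e\ \perp\ w_e\ge0,\qquad\dot\pi_i\le1,\tag{2}$$
$$0\le w_e+c_e+\pi_j-\pi_i\ \perp\ y_e\ge0,\qquad0\le\pi_i+s-\rho_i\ \perp\ q_i\ge0.\tag{3}$$
Here $\pi_i$ is the shortest distance from $i$ to $d$ under $c+w$. The delays are absolutely continuous and vanish outside a bounded interval.

To shorten these conditions, add a node $o$ and uncapacitated *origin arcs* $(o,i)$ of length $-\rho_i$ for $i\in\mathcal O$. An *arc* is a link or an origin arc. A *flow* is a vector $f=(q,y)\ge0$ on the arcs that is conserved on $\mathcal N$. Its value is $v=\sum_iq_i$. For each arc $e=(i,j)$, put
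$$x_e=\pi_i-\pi_j-c_e.$$

We call $\pi$ a *potential at level $\sigma$* if

- $\pi_o=-\sigma$ and $\pi_d=0$;
- $x_e\le0$ on origin arcs;
- every node of $\mathcal N$ has an outgoing link with $x_e\ge0$.

Links with $x_e\ge0$ contain no directed cycle, so the last condition says that $\pi$ gives the shortest distances under $c+x^+$. A link with $x_e>0$ is *queued*. For a node vector $\theta$, let $F(\pi;\theta)$ be the set of flows such that
$$f_e=0\ \text{ if }x_e<0,\qquad y_e\le\mu_e\theta_j\ \text{ on all links, with equality if }x_e>0.\tag{4}$$
These flows are acyclic, and they are bounded by $M$ if $\theta_d=1$.

Along a trajectory we set $\pi_o(t)=-s(t)$ and $\theta_i=1-\dot\pi_i$. Then $\theta_o=\lambda$, $\theta_d=1$ and $\dot x_e=\theta_j-\theta_i$.

**Lemma 2.1.** Under the stated regularity, (1)–(3) hold if and only if $w=x^+$, $\pi(t)$ is a potential at level $s(t)$, $\theta\ge0$, $f(t)\in F(\pi(t);\theta(t))$ and $\int q\,dt=Q$. In a DUE, almost everywhere, $x_e=0$ implies $\theta_i=\theta_j$, and all $\theta_i$ are positive.

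*Proof.* See Appendix A.1. ∎

## 3 Characterization of Queue Replacement

### 3.1 Overview

Problem `[COST-LCP]` replaces (2) by $0\le\mu_e-y_e\perp w_e\ge0$, with $w$ only required to be measurable. Equivalently, it asks for $w=x^+$, potentials $\pi(t)$ at level $s(t)$, and flows $f(t)\in F(\pi(t);\mathbf 1)$ with $\int q\,dt=Q$. It is the optimality system of `[COST-LP-P]`, which minimizes $\int(sv+c\cdot y)\,dt$ over flows satisfying (1) and $y\le\mu$.

**Definition 3.1.** A *candidate* is the cost pattern $(w,\pi,\rho)$ of a solution of `[COST-LCP]`. The *GQRP holds* if the cost pattern of some DUE is a candidate.

The two problems differ only in the factors $\theta_j$ in (4). We first describe the candidates and then determine when a flow can absorb these factors.

### 3.2 Cost determination step

For fixed $\rho$ and $\sigma$, consider the static problem
$$\texttt{[LEVEL-LP]}\qquad\Phi_\rho(\sigma)=\max\Big\{\sum_i(\rho_i-\sigma)q_i-c\cdot y:\ f\text{ is a flow},\ y\le\mu\Big\}.$$
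The function $\Phi_\rho$ is convex and piecewise affine. For any potential at level $\sigma$, the objective equals $\sum_ef_ex_e$, and the dual minimizes
$$W(\pi)=\sum_{e\in\mathcal L}\mu_ex_e^+.$$
The dual minimum is attained at a potential, because replacing a dual solution by its shortest distances keeps it feasible and increases no $x_e^+$. A feasible flow and a potential are both optimal exactly when $f\in F(\pi;\mathbf 1)$.

A vertex of the feasible polytope is called an *extreme flow*. For every $\rho$, there are levels $0=\sigma_0<\dots<\sigma_K$ and acyclic extreme flows $f^k$ that are optimal on $[\sigma_{k-1},\sigma_k]$, with the zero flow optimal above $\sigma_K$. Use $f^k$ on the *layer*
$$\mathcal T_k=\{t:\sigma_{k-1}<s(t)<\sigma_k\},$$
and use zero flow elsewhere. If this pattern serves $Q$, it solves `[COST-LP-P]`, and we call it a *layered solution*.

**Lemma 3.1.** A layered solution exists for every demand. All candidates have the same $\rho$.

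*Proof.* See Appendix A.2. ∎

An arc is *free* in $f$ if its flow is positive and below capacity. The free arcs of an extreme flow form an undirected forest, with $o$ and $d$ in different trees. Denote these two trees by $\mathcal S(f)$ and $\mathcal D(f)$.

**Definition 3.2.** An extreme flow is *nondegenerate* if every node it uses lies in $\mathcal S(f)\cup\mathcal D(f)$. A network is *nondegenerate* if all its acyclic extreme flows are.

Corollary 3.1 below shows that a network is nondegenerate whenever $\mu$ avoids finitely many hyperplanes.

**Lemma 3.2.** Fix $\rho$ and suppose that all $f^k$ are nondegenerate. Then the optimal potential $p(\sigma)$ is unique at every level $\sigma\ge0$. It is continuous and piecewise affine, with slopes in $\{-1,0\}$. On $[\sigma_{k-1},\sigma_k]$, the slope is $-1$ on $\mathcal S(f^k)$ and $0$ on $\mathcal D(f^k)$.

*Proof.* Complementarity gives $x_e=0$ on free arcs. Hence $p_i+\sigma$ is a fixed constant at each node of $\mathcal S(f^k)$, and $p_i$ is a fixed constant at each node of $\mathcal D(f^k)$. Any other node has only unused, and therefore unqueued, outgoing links. Its potential is the minimum, over routes that stop on first reaching the two trees, of the free flow length plus the potential of the endpoint. The same argument applies above $\sigma_K$. ∎

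### 3.3 Flow determination step

#### 3.3.1 Conditions valid on every network

Fix a candidate with absolutely continuous $w$ and with $\theta\ge0$. No other candidate can belong to a DUE. Let $l_e(t)\le y_e\le u_e(t)$ be the link bounds defining $F(\pi(t);\theta(t))$, and put $\mathcal O(t)=\{i\in\mathcal O:x_{oi}(t)=0\}$. For $Z\subseteq\mathcal O$, define the cut values
$$m_t^+(Z)=\min\{u(\delta^+X)-l(\delta^-X):\ Z\cap\mathcal O(t)\subseteq X\subseteq\mathcal N\},$$
$$m_t^-(Z)=\max\{l(\delta^+X)-u(\delta^-X):\ X\subseteq\mathcal N,\ X\cap\mathcal O(t)\subseteq Z\}.$$

**Theorem 3.1.** The candidate is the cost pattern of a DUE if and only if
$$\int m_t^-(Z)\,dt\ \le\ Q(Z)\ \le\ \int m_t^+(Z)\,dt\qquad\text{for all }Z\subseteq\mathcal O.\tag{5}$$

*Proof.* See Appendix A.3. ∎

The case $Z=\emptyset$ says that a flow exists at almost every instant. The other cases say that these flows can serve every group of origins.

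The GQRP can also be recognized from the equilibrium itself. Call a DUE *reversible* if $w(t)=w(t')$ whenever $s(t)=s(t')$, so that its queues dissipate through the same states in which they grew.

**Proposition 3.1.** The cost pattern of a reversible DUE is a candidate. If the candidate is unique, every DUE with that cost pattern is reversible.

*Proof.* For $t<t^{\mathrm P}$, let $t^*>t^{\mathrm P}$ satisfy $s(t^*)=s(t)$. This map is locally bi-Lipschitz. Put $a=-dt^*/dt>0$. Differentiating $\pi(t)=\pi(t^*)$ gives $\theta(t)+a\theta(t^*)=(1+a)\mathbf 1$. Hence
$$\tilde f(t)=\tilde f(t^*)\equiv\frac{f(t)+af(t^*)}{1+a}\in F(\pi(t);\mathbf 1).$$
A change of variables gives $\int\tilde q\,dt=Q$, which proves the first claim. For the second, exchanging $t$ and $t^*$ in a candidate preserves optimality at each level, and so yields a candidate. ∎

#### 3.3.2 Closed-form flows and the exact slope condition

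Let $f$ be a nondegenerate extreme flow, and let $\alpha>0$. Put $\theta_j=\alpha$ on $\mathcal S(f)$ and $\theta_j=1$ on $\mathcal D(f)$. Define the *lift* $f[\alpha]$ to be $0$ on unused arcs and $\mu_e\theta_j$ on saturated links. Conservation then determines it on the free arcs. If deleting a free arc $e$ cuts off the subtree $X$ from its root $o$ or $d$, then
$$f_e[\alpha]=\pm\Big(\sum_{\text{saturated }(i,j)\in\delta^+X}\mu_{ij}\theta_j-\sum_{\text{saturated }(i,j)\in\delta^-X}\mu_{ij}\theta_j\Big),\tag{6}$$
with the plus sign when $e$ enters $X$. The lift is affine in $\alpha$, and $f[1]=f$. Put
$$\Lambda(f)=\{\alpha>0:\ 0\le f_e[\alpha]\le\mu_e\theta_j\text{ on every free arc }e=(i,j)\},\tag{7}$$
with no upper bound on origin arcs. These inequalities are affine in $\alpha$ and strict at $\alpha=1$. Therefore $\Lambda(f)$ is an interval with $1$ in its interior, and the inequalities are strict throughout that interior.

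**Theorem 3.2.** Consider a layered solution whose flows are nondegenerate. If
$$1+\dot s(t)\in\Lambda(f^k)\qquad\text{for almost every }t\in\mathcal T_k\text{ and every }k,\tag{8}$$
then the GQRP holds, and $f^k[1+\dot s(t)]$ is the flow of a DUE on $\mathcal T_k$. If `[COST-LP-P]` has only one solution, then (8) is also necessary for the GQRP.

*Proof.* By Lemmas 3.1 and 3.2, the only candidate has $\pi(t)=p(s(t))$. On $\mathcal T_k$, its factors $\theta_j$ at used nodes are those of the lift with $\alpha=\lambda(t)$. So (8) gives $f^k[\lambda(t)]\in F(\pi(t);\theta(t))$. The early and late parts of a layer cross the same levels in opposite directions, so $\int_{\mathcal T_k}\dot s\,dt=0$. Since the lift is affine,
$$\int_{\mathcal T_k}f^k[\lambda(t)]\,dt=|\mathcal T_k|\,f^k.\tag{9}$$
The demand is therefore served, and Lemma 2.1 gives a DUE.

Conversely, let $f(t)$ be a DUE flow with this cost pattern. Put $g(t)=f(t)-f^k[\lambda(t)]$ on $\mathcal T_k$, treating the times with $s>\sigma_K$ as a last layer with zero flow. Then $g$ is bounded and conserved, and its origin components integrate to zero by (9). It vanishes where $x_e\ne0$. It is nonnegative on arcs unused by $f^k$ and nonpositive on saturated links. Hence $f^k+\epsilon g(t)$ solves `[COST-LP-P]` for small $\epsilon>0$. Uniqueness forces $g=0$, and (8) follows. ∎

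#### 3.3.3 The range of validity on a given network

For a nondegenerate network, define
$$\Lambda=\bigcap\{\Lambda(f):\ f\text{ is an acyclic extreme flow}\}.$$
There are finitely many such flows, so $\Lambda$ is an interval with $1$ in its interior. It does not depend on $c$, $Q$ or $s$.

**Theorem 3.3.** Let the network be nondegenerate.

(a) The GQRP holds for all free flow travel times and all demands if and only if $1+\dot s(t)\in\Lambda$ almost everywhere.

(b) If $1+\dot s(t)$ lies in the interior of $\Lambda$ almost everywhere, then, for all $c$ and $Q$, every DUE has the cost pattern of the unique candidate. In particular, $w$, $\pi$ and $\rho$ are unique.

*Proof.* See Appendix A.4. ∎

A simple inner bound on $\Lambda$ is available. Let $\kappa$ be the minimum of $\max\{\mu(A)/\mu(B),\mu(B)/\mu(A)\}$ over all $X\subseteq\mathcal N$ and nonempty $A\subseteq\delta^+X$, $B\subseteq\delta^-X$. Set $\kappa=\infty$ if there is no such choice. Then $\kappa>1$ unless two disjoint nonempty link sets have equal total capacity.

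**Corollary 3.1.** If $\kappa>1$, the network is nondegenerate. If moreover $1/\kappa<1+\dot s<\kappa$, then a DUE exists for all $c$ and $Q$, and every DUE satisfies the GQRP.

*Proof.* Suppose an acyclic extreme flow uses a node in a tree $X$ containing neither $o$ nor $d$. Positive flow then enters and leaves $X$, only on saturated links. Conservation gives $\kappa=1$.

By (6), each inequality in (7) has the form $\sum_A\mu_{ij}\theta_j\ge\sum_B\mu_{ij}\theta_j$. Here $A$ and $B$ cross a cut in opposite directions, and $\mu(A)>\mu(B)$. The inequality holds whenever $\max(\alpha,1/\alpha)\le\kappa$. Now apply Theorem 3.3. ∎

#### 3.3.4 Arbitrary capacities

Let $\eta$ be the smallest positive value of $\sum_e\xi_e\mu_e$ with $\xi_e\in\{-1,0,1\}$. Integer capacities have $\eta\ge1$.

**Theorem 3.4.** On any network, suppose that $|\dot s|\le\varepsilon\le\eta/(3M)$. Then the cost pattern of every DUE with demand $Q$ is a candidate for some demand $\tilde Q\ge0$ with
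$$\|\tilde Q-Q\|_1\le3N\varepsilon\,\|Q\|_1.$$

*Proof.* See Appendix A.5. ∎

The order $\eta/M$ cannot be improved. Take one origin followed by two links in series, with capacities $k+1$ and $k$ for an integer $k\ge1$. Every candidate puts all delay on the second link, which by (4) requires $k\le(k+1)\lambda$ in a DUE. This fails if the early slope is $-2\eta/M=-2/(2k+1)$.

### 3.4 Summary of the procedure

**Step 1 (costs).** Minimize the convex function $\Psi(\rho)=\int\Phi_\rho(s(t))\,dt-Q\cdot\rho$ of $|\mathcal O|$ variables. Form a layered solution as in Appendix A.2.

**Step 2 (flows).** If its flows are nondegenerate and (8) holds, obtain the DUE from (6). Otherwise, test the candidate by (5).

## 4 Discussion

### 4.1 Policy implications

Sakai et al. (2025) propose securing the GQRP by incentives that flatten the late-arrival penalty. On a nondegenerate network, Theorem 3.3 gives the exact target for an arrival-time charge $\tau$ that must work for every $c$ and $Q$. If $s+\tau$ satisfies the assumptions of Section 2.1, the requirement is $1+\dot s+\dot\tau\in\Lambda$.

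Without their Assumption 3.1, the early slope may also need to be reduced (Section 5.1). On a degenerate network, no amount of flattening need suffice (Section 5.2).

### 4.2 Algorithmic implications

The cut values in (5) are easy to compute at a given time, but the number of layers can be exponential. No other criterion gives a polynomial-time test unless P = NP.

**Proposition 4.1.** Deciding whether the GQRP holds is coNP-hard. This is so even for nondegenerate acyclic networks with one origin, rational data and $s(t)=\beta|t|$.

*Proof.* See Appendix A.6. ∎

## 5 Examples

Both examples have the single origin $1$. We write $R=\rho-s(t)$.

### 5.1 Braess network

Links $(1,a),(a,b),(b,d)$ have capacities $3,1,2$ and length $0$. Links $(a,d),(1,b)$ have capacity $10$ and length $1$. Let $s$ have slopes $-\beta$ and $\gamma$, and take $Q=(1/\beta+1/\gamma)(4\rho-3)$ with $1<\rho<2$. The LP solution is unique and has two layers.

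| Layer | $(\pi_1,\pi_a,\pi_b)$ | Lift $(y_{1a},y_{ab},y_{bd},y_{ad},y_{1b})$ | $\Lambda(f^k)$ |
|---|---|---|---|
| $0<R<1$ | $(R,R,0)$ | $(1,1,1,0,0)$ | $[1/3,\infty)$ |
| $1<R<\rho$ | $(R,1,R-1)$ | $(3,\lambda,2,3-\lambda,2-\lambda)$ | $[2/11,2]$ |

By Theorem 3.2, the GQRP holds if and only if $\beta\le2/3$ and $\gamma\le1$. The earlier sufficient condition does not apply, because $(a,b)$ is queued although $a$ generates no demand.

### 5.2 A no-GQRP case for every slope

Links $(1,a),(a,m),(m,b),(m,d),(b,d)$ have capacities $3,2,1,1,2$ and length $0$. Links $(a,d),(1,b)$ have capacity $10$ and length $1$. The capacities balance at node $m$.

**Proposition 5.1.** For every schedule delay cost $s$, the GQRP fails on this network for an interval of demands.

*Proof.* Fix $1<\rho<2$ and let $Q=2\,|\{t:0<R<1\}|+4\,|\{t:R>1\}|$. With links in the order listed, complementarity gives the following optimal flows and all optimal potentials.

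- For $0<R<1$: $y=(2,2,1,1,1,0,0)$, $\pi_1=\pi_a=R$, $\pi_b=0$ and $0\le\pi_m\le R$.
- For $R>1$: $y=(3,2,1,1,2,1,1)$, $\pi_1=R$, $\pi_a=1$, $\pi_b=R-1$ and $R-1\le\pi_m\le1$.

These flows serve $Q$, so every candidate has this $\rho$. Suppose that a DUE has such potentials.

First let $0<R<1$. If $\pi_m>0$, both links leaving $m$ are queued. If $\pi_m=0$, then $(a,m)$ is queued and $\theta_m=1$. In both cases $v=y_{am}=2$. The bound $y_{am}\le2\theta_m$ gives $\dot\pi_m\le0$. Thus $\pi_m=0$ throughout the early part of this layer.

Now let $R>1$. Then $y_{1a}=3$, $y_{md}=1$ and $y_{bd}=2$, so $v=6-y_{am}$.

- If $x_{mb}>0$, then $y_{am}=1+\lambda\le2\theta_m$, and so $\dot x_{mb}=\lambda-\theta_m\le(\lambda-1)/2$.
- If $x_{mb}=0$, then $\theta_m=\lambda$ and $y_{am}=2\lambda$. The bound $y_{mb}=2\lambda-1\le\lambda$ requires $\lambda\le1$.

Before $t^{\mathrm P}$, $x_{mb}$ starts at zero and decreases whenever it is positive. It therefore stays zero, and $v=4-2\dot s$. After $t^{\mathrm P}$, only the first case is possible, and $v=4-\dot s$. The total flow is $Q+2(\rho-1)-(\rho-1)>Q$, a contradiction. ∎

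Link $(m,b)$ is forced to be unqueued while congestion grows and queued while it dissipates. This is the irreversibility described in Proposition 3.1.

## 6 Conclusion

This study gave necessary and sufficient conditions for the GQRP, both for a given candidate on any network and for all demands and travel times on a generic network. In the interior of the resulting slope range, the LP gives the only equilibrium cost pattern. Balanced capacities can break the principle at every slope, although for small slopes only the demand needs correction.

Some limits remain. The interval $\Lambda$ can be narrow on large networks, where the instance conditions (5) and (8) are more informative. When there are several candidates, Theorem 3.1 tests them one at a time. Uniqueness at the endpoints of $\Lambda$ and heterogeneous users are left open.

## Appendix A Proofs

Whenever we select a solution of a finite LP at each time, we use a fixed ordering of its bases. All selections are then measurable. A *conformal decomposition* writes a circulation as a sum of simple cycle flows that agree with it in sign on every arc.

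### A.1 Proof of Lemma 2.1

The first step follows Cominetti et al. (2015). Condition (3) gives $w_e\ge x_e^+$. Consider a maximal interval on which $w_e>x_e^+$. There $y_e=0$, so (2) gives $\dot w_e=-\theta_i\le0$ and $\dot w_e-\dot x_e=-\theta_j\le0$. Thus $w_e-x_e^+=\min(w_e,w_e-x_e)$ is nonincreasing. It is zero at the finite left endpoint, a contradiction. Hence $w=x^+$.

An absolutely continuous function has derivative zero almost everywhere on its zero set. So $x_e=0$ implies $\theta_i=\theta_j$, and $1+\dot w_e-\dot\pi_i=\theta_j$ where $x_e\ge0$. Where $x_e<0$, we have $y_e=0$, and (2) reduces to $\theta_i\ge0$. This proves the equivalence in both directions.

Suppose $\theta_j=0$. No link flow enters $j$. Also $q_j=0$, since otherwise $\theta_j=\lambda>0$. So no flow leaves $j$. A link $(j,k)$ with $x_{jk}\ge0$ then has $\theta_k=0$, whether $x_{jk}$ is zero or positive. Repeating this step reaches $d$, contradicting $\theta_d=1$. ∎

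### A.2 Proof of Lemma 3.1

*Existence.* Put $r=\max_i\rho_i$. We have $\Phi_\rho(\sigma)=0$ for $\sigma\ge r$, and
$$\Phi_\rho(\sigma)\ge\Big(\min_e\mu_e\Big)\Big(r-\sigma-\sum_{e\in\mathcal L}c_e\Big)^+.$$
So the integral in $\Psi$ is finite, nonnegative and superlinear as $r\to\infty$. If $r$ stays bounded above and some $\rho_i\to-\infty$, then $-Q\cdot\rho\to\infty$. Hence $\Psi$ has a minimizer $\rho$.

On each open affine piece of $\Phi_\rho$, the optimal face $F_k$ of `[LEVEL-LP]` is constant. On the unbounded piece it is $\{0\}$. Let $T_k$ be the time that $s$ spends in the $k$th bounded piece. By dominated convergence, the derivative of $\Psi$ in direction $h$ is
$$\sum_kT_k\max_{f\in F_k}h\cdot q-h\cdot Q\ \ge0.$$
By separation, $Q=\sum_kT_kq^k$ for some flows in the faces $F_k$. Write each as a convex combination of vertices, and subdivide its piece into level intervals whose durations have those proportions. This gives a layered solution.

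*Uniqueness.* Let $\rho$ and $\rho'$ belong to candidates, and let $f(t)$ solve `[COST-LP-P]`. By complementary slackness, $f(t)$ is optimal at level $s(t)$ for both vectors, almost everywhere. Suppose $\Delta=\max_i(\rho_i'-\rho_i)>0$, and let $Z$ be the set of maximizers.

Take two such times with $|s(t')-s(t)|<\Delta$. The difference between the origin rewards $\rho'-s(t')$ and $\rho-s(t)$ has a positive maximum, attained exactly on $Z$. Identify $o$ with $d$, and decompose $f(t')-f(t)$ conformally. Each cycle can be added to $f(t)$ and subtracted from $f(t')$. By optimality of both flows, its inner product with the reward difference is nonnegative.

A simple cycle contains at most two origin arcs, and if it contains two they have opposite signs. A cycle that decreases an origin flow in $Z$ must therefore increase another one in $Z$ by the same amount. Hence $\sum_Zq_i(t')\ge\sum_Zq_i(t)$. Exchanging the two times gives equality, so $\sum_Zq_i$ is almost everywhere constant. It vanishes for large $|t|$, contradicting $Q(Z)>0$. By symmetry, $\rho=\rho'$. ∎

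### A.3 Proof of Theorem 3.1

The cut values are locally integrable and vanish for large $|t|$. Every flow in $F(\pi(t);\theta(t))$ satisfies $q(X)=y(\delta^+X)-y(\delta^-X)$ for $X\subseteq\mathcal N$, and $q$ is supported on $\mathcal O(t)$. Hence $m_t^-(Z)\le q(Z)\le m_t^+(Z)$. Integration proves necessity.

Assume (5). Taking $X=\emptyset$ shows that $m_t^-(\emptyset)\ge0\ge m_t^+(\emptyset)$. By (5), both vanish almost everywhere.

Fix $h\in\mathbb R^{\mathcal O}$ and consider maximizing $h\cdot q$ over $F(\pi(t);\theta(t))$. The dual has node variables $\phi$, with $\phi_d=0$ and $\phi_i\ge h_i$ on $\mathcal O(t)$. Its objective is
$$\sum_{e=(i,j)\in\mathcal L}\big[u_e(\phi_i-\phi_j)^+-l_e(\phi_i-\phi_j)^-\big]=\int_{\mathbb R}\big[u(\delta^+\{\phi>z\})-l(\delta^-\{\phi>z\})\big]\,dz.$$
For $z\ge0$, the set $\{\phi>z\}$ is admissible in $m_t^+(\{h>z\})$. For $z<0$, its complement is admissible in $m_t^-(\{h\le z\})$. The dual objective is therefore at least the finite number
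$$\int_0^\infty m_t^+(\{h>z\})\,dz-\int_{-\infty}^0m_t^-(\{h\le z\})\,dz.$$
By LP duality, the primal is feasible and its maximum obeys the same bound. Integrating over $t$ and using (5) gives
$$\int\max h\cdot q\ dt\ \ge\ \int_0^\infty Q(\{h>z\})\,dz-\int_{-\infty}^0Q(\{h\le z\})\,dz\ =\ h\cdot Q.$$

The measurable selections from $F(\pi(t);\theta(t))$ are uniformly bounded and supported in one bounded interval. They form a closed convex, and hence weakly compact, subset of $L^2$. The demands they serve thus form a compact convex set. The last inequality holds for every $h$, so this set contains $Q$. Lemma 2.1 completes the proof. ∎

### A.4 Proof of Theorem 3.3

#### A.4.1 Part (a)

Deleting origins restricts the flow polytope to a face, so it creates no new extreme flows. Sufficiency therefore follows from Lemma 3.1 and Theorem 3.2.

For necessity, suppose $\lambda(t)\notin\Lambda(f)$ on a set of positive measure, for some acyclic extreme flow $f$. Then $f\ne0$. Since $\lambda$ is monotone, this set contains a neighborhood of some $t_1\ne t^{\mathrm P}$. Put $\sigma^*=s(t_1)$.

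Choose numbers $\pi_i$ on the used nodes of $\mathcal N\cup\{d\}$, with $\pi_d=0$, that fall by at least $2$ along each used link. Set
$$c_e=\begin{cases}\pi_i-\pi_j&\text{on free links},\\ \pi_i-\pi_j-1&\text{on saturated links},\\ 1+\max_k\pi_k&\text{on unused links}.\end{cases}$$
Keep the origins with $q_i>0$, and put $\rho_i=\pi_i+\sigma^*$. Extend $\pi$ to unused nodes by shortest distances, and put $\pi_o=-\sigma^*$.

Saturated links have $x_e>0$, and unused links leaving used nodes have $x_e<0$. Hence $F(\pi;\mathbf 1)=\{f\}$. So $f$ is the only optimal flow at $\sigma^*$, and therefore at all nearby levels. Choose layers for this $\rho$, and let $Q$ be the demand they serve. It is positive at every retained origin.

The unique candidate for $Q$ is $p(s(t))$. Near $t_1$, the strict signs above persist, so (4) and conservation force the flow to be $f[\lambda(t)]$. This violates (7), and the GQRP fails. ∎

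#### A.4.2 Part (b)

Let $(f,\pi,\rho)$ be any DUE. Apply Lemma 3.2 to *its* vector $\rho$, and put $\bar\pi(t)=p(s(t))$. We prove $\pi=\bar\pi$. The DUE is then reversible, and Proposition 3.1 finishes the proof.

At sufficiently early times, both potentials give the free flow distances. By continuity, it suffices to show that agreement at a time $t_0$ extends to some interval $J=[t_0,t_1]$ with $t_1>t_0$. Choose $J$ so short that

- $s$ is strictly monotone on $J$;
- on $s(J)$, the function $p$ is affine and one extreme flow $f^*$ is optimal;
- if $x_e(t_0)\ne0$, both $x_e$ and $\bar x_e$ keep that sign on $J$.

Since $\lambda$ is monotone, $\lambda(J)$ lies in a compact subinterval $I$ of the interior of $\Lambda$.

*Step 1: a gap function.* For $\alpha\in I$, put $\bar\theta_i(\alpha)=\alpha$ if $p_i$ has slope $-1$, and $\bar\theta_i(\alpha)=1$ otherwise. Define
$$b_e(\alpha)=\frac{f_e^*[\alpha]}{\bar\theta_j(\alpha)},\qquad V_e(t,\alpha)=\mu_ex_e(t)^+-b_e(\alpha)x_e(t),\qquad V=\sum_eV_e.$$
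The term $\mu_ex_e^+$ is omitted on origin arcs. Thus $V_e=(\mu_e-b_e)x_e^++b_ex_e^-$ on links, and $V_e=b_ex_e^-$ on origin arcs.

The coefficient $b_e$ is $0$ on unused arcs, $\mu_e$ on saturated links, and strictly between its bounds on free arcs. So $V\ge0$, and $V(t,\alpha)=0$ exactly when $f^*\in F(\pi(t);\mathbf 1)$. By Lemma 3.2, this means $\pi(t)=\bar\pi(t)$. In particular, $V(t_0,\cdot)=0$.

*Step 2: a differential inequality.* Fix $t\in(t_0,t_1)$ outside a null set, and take $\alpha=\lambda(t)$. Write $\bar f=f^*[\alpha]$ and $r_i=\theta_i/\bar\theta_i>0$, so that $r_o=r_d=1$. We claim that every arc $e=(i,j)$ satisfies
$$\partial_tV_e\le f_e\log(r_j/r_i)-\bar f_e(r_j-r_i).\tag{10}$$
For a link, put $\nu=\mu_e\bar\theta_j$. Then $f_e\le\nu r_j$, with equality if $x_e>0$. We repeatedly use $r_j\log(r_j/r_i)\ge r_j-r_i$.

Suppose first that $\bar\theta_i=\bar\theta_j$. Then $b_e\dot x_e=\bar f_e(r_j-r_i)$. If $x_e>0$, we have $\mu_e\dot x_e=\nu(r_j-r_i)\le f_e\log(r_j/r_i)$. If $x_e\le0$, both the derivative of $x_e^+$ and $f_e\log(r_j/r_i)$ vanish. So (10) holds.

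Suppose next that $\bar\theta_i\ne\bar\theta_j$. Then $\bar x_e$ is strictly monotone on $J$, and $\bar x_e(t)\ne0$. If $x_e(t)$ has the same sign, $V_e$ vanishes near $t$. In that case, either $f_e=\bar f_e=0$, or $f_e=\nu r_j$ and $\bar f_e=\nu$. Both give (10).

If the signs differ, then $x_e(t_0)=0$, so $\bar x_e(t)$ has the sign of $\bar\theta_j-\bar\theta_i$. Two cases remain.

- *Case $\bar\theta_j>\bar\theta_i$.* Here $\bar f_e=\nu$ and $V_e=\mu_ex_e^-$. If $x_e<0$, then $f_e=0$ and
$$\partial_tV_e=\mu_e\bar\theta_ir_i-\nu r_j\le-\nu(r_j-r_i).$$
If $x_e=0$, then $\partial_tV_e=0$ and $r_j<r_i$, so
$$f_e\log(r_j/r_i)\ge\nu r_j\log(r_j/r_i)\ge\nu(r_j-r_i).$$
- *Case $\bar\theta_j<\bar\theta_i$.* Here $\bar f_e=0$. If $x_e>0$, then
$$\partial_tV_e=\nu r_j-\mu_e\bar\theta_ir_i\le\nu(r_j-r_i)\le f_e\log(r_j/r_i).$$
If $x_e=0$, then $\partial_tV_e=0$ and $r_j>r_i$, so the right side of (10) is nonnegative.

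This proves (10). Sum it over all arcs. Both $f$ and $\bar f$ are conserved, and $r_o=r_d$, so the right sides sum to zero. Therefore
$$(\partial_tV)(t,\lambda(t))\le0\qquad\text{almost everywhere on }J.\tag{11}$$

*Step 3: the varying slope.* Each coefficient $b_e$ or $\mu_e-b_e$ is either identically zero or smooth and positive on $I$. Hence there is a constant $C$ such that, for $\alpha,\alpha'\in I$,
$$V(t,\alpha')\le e^{C|\alpha'-\alpha|}V(t,\alpha),\qquad|\partial_tV(t,\alpha')-\partial_tV(t,\alpha)|\le C|\alpha'-\alpha|\sum_e|\dot x_e|.$$
Partition $[t_0,t]$ into $n$ equal intervals. On each, let $\lambda_n$ be the value of $\lambda$ at its left endpoint. Apply (11) and the second bound within the intervals, and the first bound at their ends. This gives
$$V(t,\lambda(t))\le Ce^{C(\lambda(t)-\lambda(t_0))}\int_{t_0}^t|\lambda_n-\lambda|\sum_e|\dot x_e|\,dt'.$$
A monotone function is continuous almost everywhere, so the integral tends to zero by dominated convergence. Thus $V=0$ and $\pi=\bar\pi$ on $J$. ∎

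### A.5 Proof of Theorem 3.4

We need a standard perturbation property of flows. It uses the theorem of Hoffman (1960): a circulation with bounds $l\le u$ exists if and only if, for every node set, the entering lower bounds sum to at most the leaving upper bounds.

**Lemma A.1.** Let a flow $f$ violate the bounds of $F(\pi;\mathbf 1)$ by a total amount $\Delta$.

(i) If $\Delta<\eta$, then $F(\pi;\mathbf 1)\ne\emptyset$.

(ii) If $F(\pi;\mathbf 1)\ne\emptyset$, it contains a flow $\tilde f$ with $\|\tilde f-f\|_\infty\le\Delta$, $|\tilde v-v|\le\Delta$ and $\|\tilde q-q\|_1\le2\Delta$.

*Proof.* Add an unbounded return arc $(d,o)$. If $F(\pi;\mathbf 1)$ is empty, some node set violates Hoffman's condition. The deficit is a signed sum of capacities, so it is at least $\eta$. Since $f$ has zero net flow across the set, $\Delta\ge\eta$. This proves (i).

For (ii), take $\tilde f\in F(\pi;\mathbf 1)$ nearest to $f$ in $\ell_1$, and decompose $\tilde f-f$ conformally. Each cycle contains an arc on which $\tilde f$ is at a bound and $f$ is beyond that bound. Otherwise $\tilde f$ could be moved toward $f$ along the cycle. The cycle weights therefore sum to at most $\Delta$. Each cycle uses any arc at most once and uses at most two origin arcs. ∎

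Fix a DUE and put $G(t)=W(\pi(t))-\Phi_\rho(s(t))\ge0$. This function is locally absolutely continuous and vanishes at early times.

*Step 1: $G$ vanishes identically.* Suppose $G(t_0)=0$. Choose $J=[t_0,t_1]$ on which $s$ is strictly monotone, one static flow of value $v^*$ is optimal, and every nonzero $x_e(t_0)$ keeps its sign. It suffices to show that $G=0$ on $J$.

For almost every $t\in J$, let $\omega=\max_i\theta_i-\min_i\theta_i$, taken over all nodes including $o$ and $d$. Then $\omega\ge|\dot s|$. The flow $f(t)$ violates the bounds of each of $F(\pi(t);\mathbf 1)$ and $F(\pi(t_0);\mathbf 1)$ by at most $M\omega$.

For $\min\theta<z<\max\theta$, put $X_z=\{i:\theta_i\le z\}$. Let $g(z)$ be the capacity of the queued links leaving $X_z$, minus that of the queued links entering it. Then
$$\dot G=\sum_{e\text{ queued}}\mu_e(\theta_j-\theta_i)+v^*\dot s=\int g(z)\,dz+v^*\dot s.$$
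By Lemma 2.1, only queued links carry flow across $X_z$.

Call $z$ *outer* if $o$ and $d$ are on the same side of $X_z$. The net flow across the cut is then zero. A shortest route from the other side to $d$ crosses the cut on a queued link, so positive flow crosses in both directions. Leaving links have $\theta_j>z$, and entering links have $\theta_j\le z$. Equality of the two flows gives $g(z)<0$, and hence $g(z)\le-\eta$. The outer values have total length $\omega-|\dot s|$.

The other values of $z$ lie between $1$ and $\lambda$. There the net outflow of $X_z$ is $-v\operatorname{sgn}\dot s$, and it differs from $g(z)$ by at most $M\omega$. Therefore
$$\dot G\le-\eta(\omega-|\dot s|)+M\omega|\dot s|+(v^*-v)\dot s.$$

Lemma A.1(ii) gives a flow that is optimal at level $s(t_0)$ and has value $\tilde v$ with $|\tilde v-v|\le M\omega$. The numbers $-\tilde v$ and $-v^*$ are subgradients of $\Phi_\rho$ at $s(t_0)$ and $s(t)$. Convexity gives $(v^*-\tilde v)\dot s\le0$. Thus
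$$\dot G\le-\eta(\omega-|\dot s|)+2M\omega|\dot s|.$$

If $G(t)>0$, then $F(\pi(t);\mathbf 1)$ is empty. Lemma A.1(i) then gives $\omega\ge\eta/M\ge3|\dot s|$, so
$$\dot G\le-\tfrac23\eta\omega+\tfrac23\eta\omega=0.$$
Hence $G=0$ on $J$.

*Step 2: the demand correction.* Now $F(\pi(t);\mathbf 1)$ is nonempty, and each of its flows has net outflow $g(z)$ from $X_z$. An outer value would have both $g(z)=0$ and $g(z)<0$. So there is none, and $|\theta_j-1|\le\varepsilon\le1/3$ for all $j$.

The violation on link $e$ is then at most $\varepsilon y_e/(1-\varepsilon)\le\frac32\varepsilon y_e$. Routes have at most $N$ links, so $\sum_ey_e\le Nv$. Lemma A.1(ii) supplies $\tilde f(t)\in F(\pi(t);\mathbf 1)$ with $\|\tilde q-q\|_1\le3N\varepsilon v$. Take $\tilde Q=\int\tilde q\,dt$. ∎

### A.6 Proof of Proposition 4.1

We use the following result of Disser and Skutella (2018; Section 3.2 and Lemma 2 of the arXiv version). From a PARTITION instance, one can construct in polynomial time an acyclic source–sink network $H$ with integer capacities, rational costs and a link $e$ of capacity $1$. The successive shortest path algorithm sends flow over $e$ if and only if the instance is solvable. No tie-breaking rule is assumed.

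Adding differences of node constants makes the costs nonnegative. Let $C$ be their sum. Write $\varphi_z(R)$ for the value of `[LEVEL-LP]` when $\rho-\sigma=R$ and $e$ has capacity $z$.

If the instance is unsolvable, then $\varphi_1=\varphi_0$. If it is solvable, then $\varphi_1(R^*)>\varphi_0(R^*)$ for some $R^*\in[0,C+1]$. Otherwise the two functions, which are affine for $R\ge C$, would coincide. The minimum cost of each flow value would then be the same with and without $e$, and a run of the algorithm on $H-e$ would be a run on $H$ that avoids $e$. Every flow in $H$ is a convex combination of integral flows, so we also have $\varphi_{1/2}\le(\varphi_0+\varphi_1)/2$.

*Construction.* Number the other links $1,\dots,n$, and put $B=2^{n+3}$. Form $H_1$ by multiplying their capacities by $B$ and subdividing $e$ into $e'=(a,h)$ and $e''=(h,b)$, each of capacity $B/2$. Let $M'$ be the total capacity of $H_1$ plus $B$, and put $\beta=1/M'$.

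Form $H_2$ by adding $2^k$ to the capacity of link $k$, adding $1$ to $e''$, and adding $1+\beta$ to $e'$. The additions total less than $B/2$. Distinct link sets of $H_2$ have distinct total capacities, so $H_2$ is nondegenerate. By Lemma A.1(i), every optimal potential of $H_2$ is optimal for $H_1$.

On $H_2$, take $s(t)=\beta|t|$ and $Q=2M'(C+2)/\beta$. Since $v\le M'$, the candidate has $\rho\ge C+2$.

*Solvable case.* At $R^*$, the optimal potential has a queue on $e'$ or $e''$. Otherwise it would certify $\varphi_1(R^*)\le\varphi_{1/2}(R^*)$. Link $e'$ is never saturated in $H_2$, so the queue is on $e''$. It must grow on a set of early times of positive measure. By Lemma 3.2, $\theta_h=1-\beta$ and $\theta_b=1$ at these times. Condition (4) would require $\mu_{e''}\le(\mu_{e''}+\beta)(1-\beta)$, which is false. So the GQRP fails.

*Unsolvable case.* At every level, $H_1$ has an optimal flow that avoids $e''$. This flow is complementary to the optimal potential of $H_2$. By Lemma A.1(ii), $H_2$ has an optimal flow, and hence an optimal extreme flow, with $y_{e''}<B/2$. Choose one on each affine piece of $\Phi_\rho$. All optimal flows on a piece have the same value, so these choices form a layered solution.

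The saturated links of these flows have integer capacities. Each inequality in (7) therefore has slack at least $1$ at $\alpha=1$, and the slack changes by at most $M'|\alpha-1|$. So (8) holds for $\lambda=1\pm\beta$, and the GQRP holds. ∎
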